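# Reusable Estimators and Generalization for Stochastic (Compositional) Optimizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of inner values and gradients drive most algorithms for stochastic optimization (SO) and stochastic compositional optimization (SCO). We ask how small they can make the population gradient of a smooth non-convex objective, given $N$ samples and $d$ parameters. For SCO, the existing stability analysis gives $N^{-1/5}$. The best published rates by other routes are $N^{-1/3}$, from one pass of variance reduction, and $\sqrt{d/N}$, from uniform convergence. We show that the *product* of these two rates is attainable, down to the parametric limit. Our learner has expected population gradient
$$\tilde O\big(N^{-1/2}+\min\{1,\sqrt{d/N}\}\,N^{-1/3}\big),$$
whatever the dimension of the inner function. This is minimax optimal up to logarithms for all $d\le N^{2/3}$. The proof combines a warm start with a reusable estimator whose cost depends on the number of possible queries, not on their dimension. The result is statistical: the learner may take time exponential in $d$.

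## 1 Introduction

Meta-learning, policy evaluation and robust learning lead to the SCO problem [Wang et al., 2017]:
$$\min_{x\in\mathcal X}\big\{F(x)=f(g(x))=\mathbb E_\nu[f_\nu(\mathbb E_\omega[g_\omega(x)])]\big\}.\tag{1}$$
Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $g_\omega:\mathbb R^d\to\mathbb R^{d_1}$, and $f_\nu:\mathbb R^{d_1}\to\mathbb R$. A learner $A$ receives independent samples $S=\{\nu_1,\dots,\nu_n,\omega_1,\dots,\omega_m\}$, and we write $N=\min\{n,m\}$. Taking $g_\omega(x)=x$ gives the SO problem.

Pan et al. [2025, Theorem 5] bound $\mathbb E\|\nabla F(A(S))\|$ for a family of estimator-based methods. After $T$ steps, their bound is an optimization error plus terms of order $\sqrt{T/n}+T/m$. Balancing these terms gives $N^{-1/5}$ for the best method they analyze.

Two other approaches can do better. A variance-reduced method that never revisits a sample attains $N^{-1/3}$ [Zhang and Xiao, 2021; Jiang et al., 2022]. Uniform convergence permits unlimited reuse, at an error of about $\sqrt{d/N}$ [Mei et al., 2018]. Once $d\ge N^{1/3}$, these bounds show no benefit from reuse. **Can an estimator profit from fresh samples and from reused samples at the same time?**

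It can, and the two gains multiply. Our contributions are the following.

- We prove the rate $\tilde O(N^{-1/2}+\min\{1,\sqrt{d/N}\}N^{-1/3})$ for non-convex SCO, and hence for SO. It is polynomially smaller than every earlier bound in Table 1 when $N^{c}\le d\le N^{1-c}$ for a fixed $c>0$. It matches a lower bound when $d\le N^{2/3}$.
- We construct an estimator that answers $T$ adaptive vector queries from a family of size $e^b$, to accuracy $\alpha$, with $\tilde O(T+\alpha^{-2}+\sqrt{Tb}/\alpha)$ samples. The dimension of the vectors does not appear, which removes $d_1$ from our rate.

| Method | Problem | Reference | Bound | At $d=N^{2/3}$ |
|---|---|---|---|---|
| SGD, by stability | SO | [Lei, 2023] | $N^{-1/6}$ | $N^{-1/6}$ |
| SCGD and SCSC, by stability | SCO | [Pan et al., 2025] | $N^{-1/6}$ | $N^{-1/6}$ |
| COVER, by stability | SCO | [Pan et al., 2025] | $N^{-1/5}$ | $N^{-1/5}$ |
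| Uniform convergence | SO | [Mei et al., 2018] | $\sqrt{d/N}$ | $N^{-1/6}$ |
| One-pass variance reduction | SCO | [Zhang and Xiao, 2021] | $N^{-1/3}$ | $N^{-1/3}$ |
| Algorithm 1 | SCO | Theorem 3 | $N^{-1/2}+\sqrt d\,N^{-5/6}$ | $N^{-1/2}$ |

Table 1: Population gradient bounds for $d\le N$, without logarithmic factors.

## 2 Related Work

**SO and SCO Algorithms.** Recursive difference estimators [Fang et al., 2018] find an $\epsilon$-stationary point with $O(\epsilon^{-3})$ samples, also for nested objectives [Zhang and Xiao, 2021; Jiang et al., 2022]. Without smoothness of the sampled functions, Jiang et al. [2026] obtain $O(\epsilon^{-4})$. The matching lower bounds of Arjevani et al. [2023] concern local oracles in high dimension, so they do not apply here.

We arrange our difference estimators in a binary tree, following Asi et al. [2021] and Arora et al. [2023]. The idea of shortening a variance-reduced descent by an exponential-time warm start is due to Lowy et al. [2024], who use it in private optimization.

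**Generalization Analysis.** Lei [2023] introduced stability in gradients, and Chen et al. [2026] study it under heavy-tailed noise. Yang et al. [2023] analyze the stability of convex SCO, and Pan et al. [2025] add the non-convex case. These works compare the population risk with the empirical risk. We instead estimate population quantities along the trajectory, which is a problem of adaptive data analysis [Dwork et al., 2015].

The standard bound for $Q$ adaptive scalar queries is $\tilde O(\sqrt Q/\alpha^2)$ samples [Bassily et al., 2016]. This is too large for our purpose, so we prove the scalar estimate we need. That proof borrows mistake-driven reweighting from Hardt and Rothblum [2010], holdout checks from Dwork et al. [2015], and the idea of charging only for positive tests from Cohen and Lyu [2023].

Our vector estimator uses the mean estimator of Lugosi and Mendelson [2019] and the randomized Hadamard transform of Ailon and Chazelle [2009]. It also uses a subspace bound of the type proved by Rudi et al. [2013].

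## 3 The Target of Analysis and Our Framework

### 3.1 The Target of Analysis

Let $f_S$ and $g_S$ be the empirical means of $f_\nu$ and $g_\omega$, and let $F_S=f_S\circ g_S$. Jacobians $\nabla g_\omega(x)\in\mathbb R^{d\times d_1}$ carry the operator norm.

**Assumption 1.** *A constant $K\ge1$ and a point $\bar x\in\mathcal X$ are known such that:*

1. *Every $f_\nu$, $\nabla f_\nu$, $g_\omega$ and $\nabla g_\omega$ is $K$-Lipschitz.*
2. *$\|g_\omega(x)-g_{\omega'}(x)\|\le K$ for all $\omega,\omega'$ and $x\in\mathcal X$.*
3. *The set $\mathcal B=\{x\in\mathcal X:\|x-\bar x\|\le K\}$ contains a minimizer of $F$ over $\mathcal X$, or almost surely contains one of $F_S$.*

These conditions correspond to those of Pan et al. [2025]. Part 1 is their Definition 5. Part 3 plays the role of their bound $D_x$ on the distance to an empirical minimizer.

Part 2 follows, up to a null set, from their Definition 6, which bounds the empirical variance of $g_\omega(x)$ by $\sigma_g^2$ almost surely. To see this, split a sample of size $m\ge2$ as evenly as possible between two points of the support. Its variance is at least $2/9$ of their squared distance.

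We measure stationarity by the standard quantity
$$\mathcal G(x)=\max\{\langle\nabla F(x),x-y\rangle:\ y\in\mathcal X,\ \|y-x\|\le1\}.$$
For $\mathcal X=\mathbb R^d$ it equals $\|\nabla F(x)\|$. Under constraints it is the appropriate replacement, since the gradient need not be small anywhere.

Throughout, $C$ denotes constants that depend only on $K$. The notation $\tilde O$ hides such constants and logarithms of sample sizes, query counts, inverse accuracies and inverse failure probabilities. It hides no dependence on $d$, $d_1$ or $b$.

### 3.2 The Proposed Framework

Algorithm 1 uses three *trackers*, constructed in Theorem 2. They estimate the inner value, the outer gradient and the Jacobian-vector product.

> **Algorithm 1: Warm-started descent with reusable estimators**
>
> **Inputs:** Accuracy $\epsilon$ and horizon $T$. Disjoint data for the warm start, one reference sample $\omega_0$, and each tracker.
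>
> Let $x_0$ minimize the empirical risk of the warm-start data over $\mathcal B$.
>
> Fix an $\epsilon^2$-net $\mathcal N\ni x_0$ of $\{x\in\mathcal X:\|x-x_0\|\le2\epsilon T\}$ with $|\mathcal N|\le(1+4T/\epsilon)^d$.
>
> **For** $t=0,\dots,T-1$:
> 1. Track $\mathbb E_\omega[g_\omega(x_t)-g_{\omega_0}(x_t)]$ and add $g_{\omega_0}(x_t)$ to obtain $u_t$.
> 2. Track $\mathbb E_\nu[\nabla f_\nu(u_t)]$ and project onto the ball of radius $K$ to obtain $w_t$.
> 3. Track $\mathbb E_\omega[\nabla g_\omega(x_t)w_t]$ to obtain $v_t$.
> 4. Let $y_t$ maximize $\langle v_t,x_t-y\rangle$ over $y\in\mathcal X$ with $\|y-x_t\|\le1$. Call the maximum $\hat{\mathcal G}_t$.
> 5. Let $x_{t+1}$ be the point of $\mathcal N$ nearest to $x_t+\epsilon(y_t-x_t)$.
>
> **Output:** The iterate $x_t$ with the smallest $\hat{\mathcal G}_t$.

The learner $A$ makes $\lceil\log_2N\rceil$ independent runs and selects one output on held-out data.

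### 3.3 Definition of Reusable Estimators

An estimator holds an i.i.d. sample from a distribution $P$. An *analyst* submits maps $q_1,q_2,\dots$, and the estimator answers each with an estimate of $Pq_t=\mathbb E_{z\sim P}[q_t(z)]$. Each query may depend on the earlier answers and on randomness independent of the estimator's sample and coins.

**Definition 1.** *An estimator is $(\alpha,p)$-accurate if, against every analyst, all its answers have error at most $\alpha$ with probability at least $1-p$.*

**Definition 2.** *An estimator for a fixed query family has output complexity $b'$ if its answers always lie in a set of size at most $e^{b'}$ that is determined by the family and the sample.*

Definition 2 is what allows composition: the possible answers of one tracker index the possible queries of the next.

## 4 Theoretical Analysis of the Estimators

Let $\alpha,p,\epsilon\in(0,1/2]$ and $b\ge1$. All proofs are in the Appendix. We begin with a tool for scalar queries.

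**Lemma 1.** *There is an $(\alpha,p)$-accurate estimator for $Q$ queries with values in $[-1,1]$ that uses $\tilde O((\alpha^{-2}+Q)/p)$ samples.*

Applying Lemma 1 coordinate by coordinate would cost a factor of $d+d_1$ in the number of queries. The next theorem avoids this.

**Theorem 1 (Vector Queries).** *Let $\mathcal Q$ be a fixed family of at most $e^b$ maps into the unit ball of a Euclidean space of any dimension. There is an $(\alpha,p)$-accurate estimator for $T$ queries from $\mathcal Q$ that has output complexity $\tilde O(b)$ and uses*
$$\tilde O\Big(\frac1p\Big(T+\frac1{\alpha^2}+\min\Big\{\frac T{\alpha^2},\frac{\sqrt{Tb}}\alpha\Big\}\Big)\Big)$$
*samples. It needs to know $b$, but not $\mathcal Q$.*

**Remark 1.** For each query, about $s$ fresh samples span a subspace outside which every direction has variance $O(1/s)$. Outside this subspace, one reused pool of about $b/(s\alpha^2)$ samples is accurate, by a union bound over $\mathcal Q$. Inside it, only about $s$ scalar queries remain. Balancing $Ts$ against $b/(s\alpha^2)$ gives the term $\sqrt{Tb}/\alpha$.

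Consecutive iterates are close, so variance reduction lowers the cost further.

**Theorem 2 (Tracking).** *Let $\mathcal Y$ be a fixed set of at most $e^b$ points in a normed space, and put $K_1=8K^2$. Let $\phi(y,z)$ take values in a Euclidean space, have norm at most $K_1$, and be $K_1$-Lipschitz in $y$. There is an estimator for queries $\phi(y_t,\cdot)$, with $y_0,\dots,y_{T-1}\in\mathcal Y$, that has output complexity $\tilde O(b)$ and uses*
$$\tilde O\big(T+\epsilon^{-2}+\min\{T/\epsilon,\sqrt{Tb/\epsilon}\}\big)$$
*samples. It needs to know $b$, but not $\mathcal Y$. Against every analyst, the following implication holds with probability at least $0.9$: if $\|y_{t+1}-y_t\|\le K_1\epsilon$ for all $t$, then every answer has error at most $\epsilon$.*

## 5 Theoretical Analysis of SCO

We now state the main result.

**Theorem 3 (Non-Convex SCO).** *Under Assumption 1, for all $d$ and $d_1$, the learner of Section 3.2 satisfies*
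$$\mathbb E_{S,A}[\mathcal G(A(S))]=\tilde O\Big(\frac1{\sqrt N}+\min\Big\{1,\sqrt{\frac dN}\Big\}\frac1{N^{1/3}}\Big).$$
*In particular, for $\mathcal X=\mathbb R^d$ it achieves $\mathbb E\|\nabla F(A(S))\|\le\epsilon$ with*
$$\tilde O\big(\epsilon^{-2}+\min\{d^{3/5}\epsilon^{-6/5},\ \epsilon^{-3}\}\big)$$
*samples of each kind.*

**Remark 2.** Suppose $d\le N$ and put $\kappa=\sqrt{d/N}$. From an initial gap $\Delta$, the descent takes $\Delta/\epsilon^2$ steps. Fresh batches would cost $\Delta/\epsilon^3$ samples, whereas Theorem 2 replaces this term by $\sqrt{d\Delta/\epsilon^3}$. This multiplies the rate $N^{-1/3}$ by $\kappa^{2/3}$. The warm start gives $\Delta=\tilde O(\kappa)$, which supplies the remaining factor $\kappa^{1/3}$.

The first term of Theorem 3 cannot be improved. For SO this is known [Arora et al., 2023], and we record a version covering both kinds of samples.

**Proposition 1.** *Let $\mathcal X=\mathbb R^d$ and $K=2$. Every learner has $\mathbb E\|\nabla F(A(S))\|\ge1/(32\sqrt N)$ on some instance satisfying Assumption 1.*

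**Remark 3.** The minimax rate is therefore $\tilde\Theta(n^{-1/2}+m^{-1/2})$ whenever $d\le N^{2/3}$. In this range, finding a stationary point of (1) takes no more data, up to logarithms, than estimating one scalar mean. Uniform convergence gives this conclusion only for polylogarithmic $d$.

**Remark 4.** Theorem 3 concerns a new learner and makes no claim about SCGD, SCSC or COVER. Its warm start solves a non-convex empirical problem globally, so it is not efficient in general. For $d\ge N$ it recovers the known rate $N^{-1/3}$ up to logarithms. We do not prove that it is optimal for $d>N^{2/3}$.

## 6 Conclusion

We showed that the one-pass rate and the uniform convergence rate can be multiplied in smooth non-convex SO and SCO, with no dependence on the inner dimension. This determines the minimax rate, up to logarithms, for as many as $N^{2/3}$ parameters. It remains open whether the term $\sqrt d\,N^{-5/6}$ is necessary, and whether it can be reached in polynomial time.

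## Appendix

We use two published results about $k$ i.i.d. Euclidean vectors with mean $\mu$ and covariance $\Sigma$.

**Fact 1** [Pinelis, 1994]. If the vectors lie within distance $B$ of $\mu$, their average $\bar X$ satisfies $\Pr(\|\bar X-\mu\|\ge t)\le2e^{-kt^2/(2B^2)}$.

**Fact 2** [Lugosi and Mendelson, 2019, Theorem 1]. There is an absolute constant $c_0$ with the following property. If $k\ge c_0\log(2/\delta)$, an estimator $\hat\mu$ depending only on the data and $\delta$ satisfies, with probability at least $1-\delta$,
$$\|\hat\mu-\mu\|\le c_0\Big(\sqrt{\operatorname{tr}\Sigma/k}+\sqrt{\|\Sigma\|\log(2/\delta)/k}\Big).$$

Auxiliary notation is local to each section below.

### A Proof of Lemma 1

Round $Q$ up so that $Q=2^L$ with $L\ge1$. For a large absolute constant $c$, set
$$\tau=\frac\alpha{3L+5},\quad\Lambda=c\log\frac Q{\tau p},\quad\beta=\frac\tau\Lambda,\quad s=\Big\lceil\frac{c\Lambda^2(\tau^{-2}+Q)}p\Big\rceil,\quad\gamma=\frac4{s\beta}.$$
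Since $\tau^{-2}+Q\ge2\sqrt Q/\tau$, these choices give
$$12\Lambda^2\gamma^2Q\le1,\qquad\gamma/\tau\le4p/(c\Lambda).\tag{2}$$

**The estimator.** Take $L+2$ blocks of $s$ samples, with empirical measures $P_0,\dots,P_{L+1}$. Maintain functions $h_0,\dots,h_{L+1}$ on the sample space and a counter $W$, all initially zero. With $[a]$ denoting $a$ clipped to $[-1,1]$, put
$$E_\ell(q)=P_\ell\big((1+[h_\ell])\,q\big).$$

Given a query $q$, sweep through the pairs $(\ell,\varsigma)\in\{0,\dots,L\}\times\{\pm1\}$. The test for a pair computes $v=\varsigma(E_\ell(q)-E_{\ell+1}(q))$ and raises a *flag* with probability $(1+e^{-(v-2\tau)/\beta})^{-1}$. A flag triggers the update
$$h_\ell\leftarrow h_\ell-\varsigma\tau q,\qquad h_{\ell+1}\leftarrow h_{\ell+1}+\varsigma\tau q/2,\qquad W\leftarrow W+2^\ell.$$
If now $W\ge Q$, the estimator *aborts* and answers zero from then on. Otherwise the sweep restarts. After a sweep with no flag, it answers $E_0(q)$ plus independent $N(0,\beta^2)$ noise.

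The following properties always hold:

- There are at most $Q2^{-\ell}$ flags at level $\ell$, and at most $Q$ in total.
- $W\le2Q$, $|h_\ell|\le Q$, and $\sum_\ell2^\ell h_\ell=0$.
- There are at most $M=4Q(L+1)$ tests.

Call a test *wrong* if it flags with $v<\tau$ or fails to flag with $v>3\tau$. The probability that some test is wrong is at most $Me^{-\Lambda}$.

**Step 1: flags decrease a potential.** Define
$$\psi(a)=a+\max_{|u|\le1}(ua-u^2/2),\qquad\Phi=\sum_{\ell=0}^{L+1}2^\ell P_\ell\psi(h_\ell).$$
Initially $\Phi=0$. The derivative $\psi'(a)=1+[a]$ is 1-Lipschitz, so a flag at level $\ell$ changes $\Phi$ by at most $2^\ell(-\tau v+3\tau^2/4)$. This is at most $-2^\ell\tau^2/4$ unless the test is wrong. In every case it is at most $2^\ell(5-\tau^2/4)$, because $|v|\le4$. At the end of the interaction,
$$\mathbb E\Phi\le-\tfrac{\tau^2}4\,\mathbb EW+10QMe^{-\Lambda}.\tag{3}$$

**Step 2: the transcript is stable.** Fix the analyst's randomness. The *transcript* lists all test outcomes and answers. It determines the queries and the functions $h_\ell$.

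Fix two datasets that differ in one point of block $\ell$. Let $R$ be the density of the transcript under the second with respect to its law under the first. We claim that, under the first,
$$\mathbb ER^\lambda\le\exp(3\lambda^2\gamma^2Q2^{-\ell})\qquad\text{for }1\le\lambda\le1/(2\gamma).\tag{4}$$

Given the past transcript, the replacement changes $E_\ell(q)$ by at most $4/s$ and leaves the other estimates unchanged. Consider a test involving block $\ell$, with flag indicator $X$ and flag probability $\pi$. Its log-odds change by some $\theta$ with $|\theta|\le\gamma$. Its factor in $R$ is therefore $e^{\theta X}/Z$, where $Z=1+\pi(e^\theta-1)$. Using $e^{u-u^2}\le1+u$ for $|u|\le1/2$, and then Bernoulli's inequality,
$$\mathbb E\,e^{(\lambda\theta-\lambda^2\gamma^2)X}\le1+\pi\lambda\theta\le1+\pi\lambda(e^\theta-1)\le Z^\lambda.$$
When $\ell=0$, each Gaussian answer also contributes a factor, whose $\lambda$-th moment is at most $e^{\lambda^2\gamma^2}$. All other factors equal one.

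Let $H$ count the flags involving block $\ell$, plus the Gaussian answers if $\ell=0$. Iterated conditioning gives $\mathbb E[R^\lambda e^{-\lambda^2\gamma^2H}]\le1$. Since $H\le3Q2^{-\ell}$, this proves (4).

By (2), we may take $\lambda=2$ and $\lambda=2\Lambda$ in (4). With $\mathbb ER=1$, this yields
$$\mathbb E(R-1)^2\le24\gamma^2Q2^{-\ell},\qquad\mathbb E(R-2)_+\le2\,\mathbb E(R/2)^{2\Lambda}\le6e^{-\Lambda}.\tag{5}$$

**Step 3: aborting is unlikely.** Let $z$ be the first point of block $\ell$, and form the second dataset by replacing $z$ with an independent copy. By symmetry within the block,
$$\mathbb E\,P_\ell\psi(h_\ell)=\mathbb E\,\psi(h_\ell(z)).$$
The run on the second dataset is independent of $z$ and has the same law as the original run, so
$$\mathbb E\,Ph_\ell=\mathbb E[R\,h_\ell(z)].$$
Choosing $u=\min\{R-1,1\}$ in the definition of $\psi$ gives
$$\psi(a)-Ra\ge-\tfrac12(R-1)^2-(R-2)_+|a|.$$
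Combining these relations with (5) and $\sum_\ell2^\ell h_\ell=0$,
$$\mathbb E\Phi=\sum_\ell2^\ell\,\mathbb E[P_\ell\psi(h_\ell)-Ph_\ell]\ge-12(L+2)\gamma^2Q-24Q^2e^{-\Lambda}.$$
Together with (2) and (3), this shows that for large $c$,
$$\Pr(\text{abort})\le\frac{\mathbb EW}Q\le\frac{48(L+2)\gamma^2}{\tau^2}+\frac{(96Q+40M)e^{-\Lambda}}{\tau^2}\le\frac p2.$$

**Step 4: accuracy.** Couple the run with one in which tests at level $L$ never flag. That run does not depend on block $L+1$. By Hoeffding's inequality, all its queries satisfy $|P_{L+1}q-Pq|\le\tau$, except with probability $2Qe^{-s\tau^2/2}$.

A flag at level $L$ causes an abort. So if the real run does not abort, the two runs agree and $h_{L+1}=0$. If also no test is wrong, then $|E_0(q)-P_{L+1}q|\le3\tau(L+1)$ whenever an answer is given. All Gaussian noises have magnitude at most $\tau$, except with probability $2Qe^{-\Lambda^2/2}$.

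Outside these events, every error is at most $(3L+5)\tau=\alpha$. For large $c$, the failure probabilities sum to at most $p$. The sample size is $(L+2)s$. ∎

### B Proof of Theorem 1

We first give a short proof of the subspace bound; compare Rudi et al. [2013].

**Lemma 2.** *Let $X,X_1,X_2,\dots$ be i.i.d. with $\|X\|\le1$. Let $\Pi_i$ project onto the orthogonal complement of $X_1,\dots,X_i$, and put $\Sigma_i=\Pi_i\,\mathbb E[XX^\top]\,\Pi_i$. For positive integers $j,s$ and $r\ge js$,*
$$\Pr(\|\Sigma_r\|>e/s)\le se^{-j}.$$

*Proof.* For an orthogonal projection $R$, a positive semidefinite $B$ and an integer $k\ge1$, we have $\operatorname{tr}(RBR)^k\le\operatorname{tr}(RB^kR)$. This follows by applying $\langle v,Bv\rangle^k\le\langle v,B^kv\rangle$ to an orthonormal eigenbasis of $RBR$ in the range of $R$.

Let $Y=\Pi_iX_{i+1}$, and let $R$ project onto $Y^\perp$. Then $\Sigma_{i+1}=R\Sigma_iR$ and $\|Y\|\le1$, so
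$$\operatorname{tr}\Sigma_{i+1}^k\le\operatorname{tr}\Sigma_i^k-Y^\top\Sigma_i^kY.$$
Put $a_k(i)=\mathbb E\operatorname{tr}\Sigma_i^k$. Taking expectations gives $a_k(i+1)\le a_k(i)-a_{k+1}(i)$. Each $a_k$ is therefore nonincreasing, and summing over $s$ steps gives $a_{k+1}(i+s)\le a_k(i)/s$. Since $a_1(0)\le1$, we obtain $a_{j+1}(r)\le s^{-j}$. Markov's inequality finishes the proof. ∎

After rescaling $\alpha$, it suffices to reach accuracy $6\alpha$.

If $b\ge T/\alpha^2$, answer each query by its average over a fresh batch of size $O(\alpha^{-2}\log(2T/p))$. Fact 1 gives the accuracy, and there are at most $Te^b$ possible answers.

Now assume $b<T/\alpha^2$. Set
$$s=\big\lceil\min\{b,\sqrt{b/T}/\alpha\}\big\rceil,\qquad j=\lceil\log(4sT/p)\rceil,\qquad b_1=b+\log(8T/p).$$
Let $r$ be the least power of two with $r\ge js$, and put $\Lambda=\sqrt{2\log(8Tr/(\alpha p))}$. The sample has three parts:

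- fresh batches $B_1,\dots,B_T$, each of size $r$;
- a pool of size $n_0=\lceil c\alpha^{-2}(1+b_1/s)\rceil$, for a large absolute constant $c$;
- the data of an $(\alpha/\Lambda,p/4)$-accurate estimator from Lemma 1 for $Tr$ queries.

For $q\in\mathcal Q$ and $t\le T$, let $V_{q,t}=\operatorname{span}\{q(z):z\in B_t\}$. We estimate separately the components of $Pq_t$ outside and inside $V_{q_t,t}$.

**The component outside.** Let $q^{\perp,t}$ be the projection of $q$ onto $V_{q,t}^\perp$. Let $\hat\mu_{q,t}$ be the estimator of Fact 2 applied to $q^{\perp,t}$ on the pool, with $\delta=pe^{-b}/(4T)$. Then $\log(2/\delta)=b_1$. Since $s\le2\alpha^{-2}$, we have $n_0\ge cb_1/2$, so Fact 2 applies.

Condition on the batches and take a union bound. With probability at least $1-p/4$, every pair $(q,t)$ satisfies
$$\|\hat\mu_{q,t}-Pq^{\perp,t}\|\le c_0\Big(n_0^{-1/2}+\sqrt{\|\operatorname{Cov}(q^{\perp,t})\|\,b_1/n_0}\Big).$$
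The actual query $q_t$ is independent of $B_t$. By Lemma 2, with probability at least $1-p/4$, we have $\|\operatorname{Cov}(q_t^{\perp,t})\|\le e/s$ for all $t$. On both events, every $\hat\mu_{q_t,t}$ has error at most $\alpha$.

**The component inside.** Use Gram–Schmidt to define a linear map $U$ that embeds $V_{q_t,t}$ isometrically in $\mathbb R^r$ and vanishes on its orthogonal complement. Put $y(z)=Uq_t(z)$. Let $H$ be an $r\times r$ Hadamard matrix whose columns are multiplied by fresh random signs, so that $H^\top H=rI$.

For each $l\le r$, submit the query $z\mapsto[(Hy(z))_l/\Lambda]$ to the scalar estimator, where $[\cdot]$ again clips to $[-1,1]$. Multiply the answers by $\Lambda$ to form $a\in\mathbb R^r$. The pool, batches and signs are independent of the scalar estimator's data, so Lemma 1 applies.

For fixed $z$, the coordinate $(Hy(z))_l$ is a Rademacher sum of variance at most one. Its expected excess over $\Lambda$ in absolute value is at most $2e^{-\Lambda^2/2}$. By Markov's inequality and a union bound, with probability at least $1-p/4$ all $Tr$ clipping biases are at most $\alpha$.

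If the scalar estimator is also accurate, then $\|a-HPy\|_\infty\le2\alpha$, and hence $\|H^\top a/r-Py\|\le2\alpha$. Let $\tilde y$ be the point nearest to $H^\top a/r$ in a fixed $\alpha$-net of the unit ball of $\mathbb R^r$, of size at most $(3/\alpha)^r$. Then $\|\tilde y-Py\|\le5\alpha$.

**The answer and its cost.** Return $U^\top\tilde y+\hat\mu_{q_t,t}$. With probability at least $1-p$, all errors are at most $6\alpha$.

Given the sample, the answer is determined by $(q_t,t,\tilde y)$. Since $s\le2b$, the output complexity is at most $b+\log T+r\log(3/\alpha)=\tilde O(b)$.

Finally, $Tr=\tilde O(T+\sqrt{Tb}/\alpha)$. Since $b/s\le1+\alpha\sqrt{Tb}$, we also have $n_0=\tilde O(\alpha^{-2}+\sqrt{Tb}/\alpha)$. Lemma 1 uses $\tilde O((\alpha^{-2}+Tr)/p)$ further samples. ∎

### C Proof of Theorem 2

Let $J=\lceil\log_2(2T)\rceil$. An integer $1\le t<T$ has *level* $j$ if $2^j$ is the largest power of two dividing it. Its *parent* is then $t^-=t-2^j$. Level $j$ contains $T_j\le T2^{-j}$ times. Put
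$$\rho_j=\min\{2K_1,K_1^2\epsilon2^j\},\qquad\alpha_j=\frac\epsilon{(J+1)\rho_j},\qquad p=\frac1{10(J+1)}.$$

Give each nonempty level its own $(\alpha_j,p)$-accurate estimator from Theorem 1. At a time $t$ of level $j$, submit the projection onto the unit ball of
$$z\mapsto\big(\phi(y_t,z)-\phi(y_{t^-},z)\big)/\rho_j.$$
These queries belong to a fixed family of size at most $e^{2b}$. If the answer is $a_t$, output $\hat\phi_t=\hat\phi_{t^-}+\rho_ja_t$. For $\hat\phi_0$, use the average over a fresh batch of size $\tilde O(\epsilon^{-2})$. By Fact 1, its error is at most $\epsilon/(J+1)$ with probability at least $1-p$.

For each level, the rest of the system acts as an analyst. So with probability at least $0.9$, all the estimators are accurate. If moreover $\|y_{t+1}-y_t\|\le K_1\epsilon$ for all $t$, the projections are inactive and the differences telescope. The chain of parents from $t$ to $0$ uses each level at most once, so the error of $\hat\phi_t$ is at most $\epsilon$. The same decomposition shows that the output complexity is $(J+1)\tilde O(b)=\tilde O(b)$.

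For the sample size, $\rho_j\le2K_1$ gives $\alpha_j^{-2}=\tilde O(\epsilon^{-2})$. Also $\rho_j^2\le2K_1^3\epsilon2^j$ gives $T_j/\alpha_j^2=\tilde O(T/\epsilon)$. Substituting into Theorem 1 and summing over the levels proves the claim. ∎

### D Proof of Theorem 3

The function $F$ is $K^2$-Lipschitz and $2K^3$-smooth. In particular $\mathcal G\le K^2$, so we may assume that $N$ exceeds a constant depending on $K$.

Split the data evenly among the $\lceil\log_2N\rceil$ runs and one held-out part. Within a run, the warm start and each tracker receive $\Omega(N/\log N)$ samples of the kinds they need. Put $\kappa=\min\{1,\sqrt{d/N}\}$.

**Step 1: the warm start.** Let $S'$ contain at least $N'\le N$ samples of each kind. Define
$$c_{S'}=(f_{S'}-f)(g(\bar x)),\qquad U_{S'}=\sup_{x\in\mathcal B}|F_{S'}(x)-F(x)-c_{S'}|.$$
For fixed $x\in\mathcal B$, the expression inside the supremum is at most
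$$K\|g_{S'}(x)-g(x)\|+\big|(f_{S'}-f)(g(x))-(f_{S'}-f)(g(\bar x))\big|.$$
Both terms are norms of averages of centered i.i.d. variables bounded by $C$. Apply Fact 1 on a $(1/N)$-net of $\mathcal B$ of size at most $(1+2KN)^d$. Since $F_{S'}-F$ is $2K^2$-Lipschitz, we obtain
$$\mathbb EU_{S'}\le C\min\big\{1,\sqrt{d\log N/N'}\big\}.$$
For the warm-start data, $F(x_0)-\min_{\mathcal B}F\le2U_{S'}$, which has expectation at most $C\kappa\log N$.

If $\mathcal B$ contains a minimizer of $F$, then $\min_{\mathcal B}F=\inf_{\mathcal X}F$. Otherwise it almost surely contains a minimizer of $F_S$. In that case every fixed $x\in\mathcal X$ satisfies
$$\min_{\mathcal B}F\le F_S(x)-c_S+U_S.$$
Here $\mathbb Ec_S=0$ and $\mathbb EF_S(x)\le F(x)+K^2/\sqrt m$. Taking expectations gives $\min_{\mathcal B}F-\inf_{\mathcal X}F\le C\kappa\log N$.

In both cases, Markov's inequality shows that with probability at least $0.9$,
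$$F(x_0)-\inf_{\mathcal X}F\le\Delta:=C\kappa\log N.\tag{6}$$

**Step 2: the trackers apply.** For an absolute constant $a$ chosen below, set
$$\epsilon=(\log N)^a\big(N^{-1/2}+\kappa N^{-1/3}\big),\qquad T=\lceil\Delta/\epsilon^2\rceil.$$
For large $N$ we have $\epsilon\le1/2$ and $\epsilon^2\le N^{-1/2}\le\Delta$, so $T\le2\Delta/\epsilon^2$.

Condition on the warm-start data and on $\omega_0$. The three trackers use the maps
$$g_\omega(x)-g_{\omega_0}(x),\qquad\nabla f_\nu(u),\qquad\nabla g_\omega(x)w\quad(\|w\|\le K).$$
Each is bounded by $K_1$ and is $K_1$-Lipschitz, where pairs $(x,w)$ carry the sum norm.

Their inputs lie in finite sets:

- The first tracker's inputs lie in $\mathcal N$, and $\log|\mathcal N|=\tilde O(d)$.
- By its output complexity, every $u_t$ lies in a set of log-size $\tilde O(d)$ determined by the first tracker's sample.
- In turn, every $(x_t,w_t)$ lies in a set of log-size $\tilde O(d)$ determined by the first two trackers' samples.

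Now condition on all data and coins except those of one tracker. Its input set is then fixed, and the rest of the algorithm is an analyst. Thus Theorem 2 applies to each tracker with $b=\tilde O(d)$.

**Step 3: the samples suffice.** Each tracker needs at most
$$C(\log N)^{a_0}\big(T+\epsilon^{-2}+\min\{T/\epsilon,\sqrt{Td/\epsilon}\}\big)$$
samples. The exponent $a_0$ does not depend on $a$, because $\epsilon\ge N^{-1/2}$. Our choices give
$$T+\epsilon^{-2}\le CN(\log N)^{1-2a},\qquad T/\epsilon\le CN\kappa^{-2}(\log N)^{1-3a}.$$
If $d\ge N$, then $\kappa=1$ and we use the first entry of the minimum. If $d<N$, then $d=\kappa^2N$ and
$$\sqrt{Td/\epsilon}\le CN(\log N)^{(1-3a)/2}.$$
For large enough $a$, the requirement is $o(N/\log N)$ in both cases.

**Step 4: descent.** With probability at least $0.6$, (6) holds together with the implication of Theorem 2 for all three trackers. We work on this event.

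By construction $\|x_{t+1}-x_t\|\le2\epsilon$, so $\|u_t-g(x_t)\|\le\epsilon$ for all $t$. Hence $\|u_{t+1}-u_t\|\le4K\epsilon$, and so $\|w_t-\nabla f(u_t)\|\le\epsilon$. Hence
$$\|x_{t+1}-x_t\|+\|w_{t+1}-w_t\|\le(4K^2+4)\epsilon\le K_1\epsilon,$$
and so $\|v_t-\nabla g(x_t)w_t\|\le\epsilon$. Together these give
$$\|v_t-\nabla F(x_t)\|\le3K^2\epsilon,\qquad|\hat{\mathcal G}_t-\mathcal G(x_t)|\le3K^2\epsilon.$$

Accounting for the gradient error, the curvature and the rounding to $\mathcal N$,
$$F(x_{t+1})\le F(x_t)-\epsilon\hat{\mathcal G}_t+(3K^2+K^3+K^2)\epsilon^2.$$
Summing over $t$ and using (6), we get $\min_t\hat{\mathcal G}_t\le\Delta/(T\epsilon)+5K^3\epsilon\le6K^3\epsilon$. The output of the run therefore has $\mathcal G\le9K^3\epsilon$.

**Step 5: selection.** With probability at least $1-1/N$, some run succeeds. Let $S''$ be the held-out data. For a point $x$ independent of $S''$, the error $\|\nabla F_{S''}(x)-\nabla F(x)\|$ is at most
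$$K^2\|g_{S''}(x)-g(x)\|+K\|(\nabla f_{S''}-\nabla f)(g(x))\|+\|(\nabla g_{S''}(x)-\nabla g(x))\nabla f(g(x))\|.$$
By Fact 1, this has expectation $\tilde O(N^{-1/2})$.

The learner selects the candidate with the smallest value of $\mathcal G$ computed from $\nabla F_{S''}$. This loses at most twice the largest gradient error among the $O(\log N)$ candidates. Therefore
$$\mathbb E\,\mathcal G(A(S))\le9K^3\epsilon+K^2/N+\tilde O(N^{-1/2}).$$
This is the stated rate, and solving for $N$ gives the sample complexity. ∎

### E Proof of Proposition 1

Let $h(y)=\sqrt{1+y^2}$, let $\theta=1/(4\sqrt N)$, and write $x^{(1)}$ for the first coordinate of $x$.

- If $N=n$, take $g_\omega(x)=x^{(1)}$ and $f_\nu(y)=h(y)+\nu y/2$, where $\nu\in\{\pm1\}$ has mean $\pm\theta$.
- Otherwise take $f_\nu=h$ and $g_\omega(x)=x^{(1)}+\omega$, where $\omega\in\{\pm1\}$ has mean $\pm\theta$.

Both pairs of instances satisfy Assumption 1 with $K=2$ and $\bar x=0$. In both, the two risks obey $\|\nabla F_+(x)\|+\|\nabla F_-(x)\|\ge\theta/2$ for every $x$.

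The two data distributions have Kullback–Leibler divergence at most $3N\theta^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. The two expected gradient norms thus sum to at least $\theta/4$, so one of them is at least $\theta/8=1/(32\sqrt N)$. ∎
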